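# Tower Cocktails: An Iterated-Logarithm Law for Sampled Top-K Compression with Error Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

CocktailSGD samples coordinates with a shared seed before applying top-$K$ and quantization, so that the sparsity pattern becomes cheaper to send. *How much of the index cost can this idea remove?* We answer this question for the worst-case error-feedback residual in dimension $d$, with $B$ bits per step and $\mathrm{polylog}(dT)\le B\le d/64$, over a sufficiently long horizon $T$. For gradients bounded in $\ell_r$, with $1\le r<2$ fixed, the best mixture of $m$ sampling rates exceeds the information-theoretic optimum by a factor $\Theta(\log^{(m)}(d/B))$, the $m$-fold iterated logarithm. One rate therefore gains at most a constant over plain top-$K$, while two reduce the overhead exponentially. Up to an additive constant, $\log^*(d/B)$ rates are necessary and sufficient for constant overhead. The resulting linear-time compressor is order-optimal among all $B$-bit protocols on every convex gradient class invariant under permutations and sign changes. With shared samples and rounding toward zero, the same law gives matching bounds on the heterogeneity term in the convergence rate of CocktailSGD.

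## 1. Introduction

On a slow network, top-$K$ sparsification spends most of its bits on indices. Wang et al. (2023) reduce this cost in CocktailSGD by restricting top-$K$ to a random sample that the receiver regenerates from a seed. The hybrid performs well in their experiments. Their analysis describes it by a Euclidean contraction factor, which is the same as that of random sparsification with equally many quantized values. This description cannot show what top-$K$ contributes, or how close the hybrid is to the best use of the link.

We study the residual that error feedback leaves unsent, the quantity through which compression enters their proof. Top-$K$ matters as soon as gradients are measured in $\ell_r$ with $r<2$. Our starting point is that *a sampling rate controls one quantile of the residual*:

1. **A small sample** makes indices cheap. It keeps most coordinates small but overlooks rare large ones.
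2. **A large sample** finds the rare coordinates. Its indices are expensive, so it can only hold them below a higher level.

An index from the small sample needs only logarithmically many bits in the ratio between these levels. Each further sampling rate therefore applies one more logarithm to the overhead.

**(Contribution 1)** We construct a mixture of at most $m$ cocktails whose residual is $O(\sqrt d\,\log^{(m)}(d/B)/B)$ times the $\ell_1$ norm of the gradients, both taken in root mean square over time. The bound allows adaptive streams and survives the second compression at the server.

**(Contribution 2)** We prove a matching lower bound for $m$ sampling rates on every $\ell_r$ ball with $1\le r<2$. It holds even if the rates are tuned to the gradient's histogram, the sender knows the future, and values have unlimited precision. It requires samples independent of the stream and a bit budget enforced at every step.

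**(Contribution 3)** We prove a convergence bound for CocktailSGD with the new compressor. Smooth objectives show that its heterogeneity term is optimal for each $m$, among mixtures that round toward zero, with shared samples and learning rate at most $1/L$.

These results are asymptotic in $d/B$. They do not predict a speedup at the compression ratio used by Wang et al., and we report no experiments.

## 2. The Tower Cocktail Framework

**Problem Formulation.** Logarithms are base two and $\|\cdot\|$ is the Euclidean norm. The letters $c,C$ denote positive absolute constants. Put

$$\rho=d/B,\qquad \Lambda_0=\rho,\qquad \Lambda_{m+1}=\max\{1,\log\Lambda_m\},\qquad A_m=\frac{\sqrt d\,\Lambda_m}{B}.$$

We also write $\log^{(m)}\rho$ for $\Lambda_m$. The least $m$ with $\Lambda_m=1$ is $\log^*\rho$.

In a *$B$-bit protocol*, a sender receives $g_t\in\mathbb R^d$ at step $t$ and transmits $B$ bits. The receiver forms an update $c_t$ from all messages so far and public randomness. With $e_t=\sum_{s\le t}(g_s-c_s)$, the *residual* of the protocol is

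$$\mathrm{Res}=\Big(\frac1T\sum_{t=1}^T\mathbb E\|e_t\|^2\Big)^{1/2}.$$

Error feedback with a compressor $\mathcal C$ is the special case $c_t=\mathcal C[v_t]$, where $v_t=e_{t-1}+g_t$.

### 2.1. The CocktailSGD Iteration

Algorithm 1 of Wang et al. runs error feedback at each of $N$ workers and again at the server. Let $x_t$ be the global model and $x_t+\delta_t^{(i)}$ the local model of worker $i$, where it computes the stochastic gradient $\hat g_t^{(i)}$. Starting from $\delta_0^{(i)}=e_0=0$,

$$\begin{aligned}
\delta_{t+1}^{(i)}&=\delta_t^{(i)}-\mathcal C[\delta_t^{(i)}]-\gamma\hat g_t^{(i)},&
\Delta_t&=e_t+\tfrac1N\textstyle\sum_i\mathcal C[\delta_t^{(i)}],\\
e_{t+1}&=\Delta_t-\mathcal C[\Delta_t],&
x_{t+1}&=x_t+\mathcal C[\Delta_t].
\end{aligned}\tag{1}$$

We keep this iteration and change only $\mathcal C$.

### 2.2. Design of the Compressor

**Recipes.** A *recipe* $(M,K)$, with $1\le K\le M\le d$, compresses $v$ as follows.

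1. Draw a uniform $M$-subset of the coordinates from the public seed.
2. Select the set $I$ of its $K$ largest magnitudes, breaking ties by index.
3. Let $h$ be the largest power of two not exceeding $\frac1{2K}\sum_{i\in I}|v_i|$. Round the selected entries toward zero to multiples of $h$. If the sum vanishes, output zero.

This is the compressor of Wang et al. at sampling rate $M/d$, with a fixed sample size and a different quantizer. The integers $\lfloor|v_i|/h\rfloor$ sum to at most $4K$, so unary coding takes at most $5K$ bits. Including signs and the pattern, a recipe costs at most

$$K\big(\log(M/K)+9\big)\tag{2}$$

bits, plus the exponent of $h$. We count an exponent as one word of $\lceil\log(dT)\rceil$ bits. Appendix A.4 shows that this word suffices on bounded classes of streams.

**Mixtures.** A *mixture* applies several recipes to the same vector, with independent samples. In each coordinate it keeps the output of largest magnitude. Thus $\mathcal C[v]_i$ lies between $0$ and $v_i$.

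Samples are fresh at every step. Workers may share theirs, while the server draws its own.

**The tower.** Suppose $\rho\ge64$ and $m\ge1$. Decrease $m$ if necessary to the largest value with $\Lambda_m\ge6$. This changes $\Lambda_m$ by a factor of at most 64. Put $\beta_j=\Lambda_{m+1-j}$, so that $\beta_1=\Lambda_m$, $\beta_{j+1}=2^{\beta_j}$ and $\beta_m=\log\rho$. The *tower cocktail* mixes the recipes

$$K_j=\Big\lfloor\frac{B\beta_1}{48\beta_j^2}\Big\rfloor,\qquad M_j=\min\{d,\ K_j\lceil\beta_{j+1}^9\rceil\}\ \ (j<m),\qquad M_m=d.\tag{3}$$

Its last recipe is plain top-$K$. Since $\sum_jM_j=O(d+B\log^9\rho)=O(d)$, it runs in linear time.

### 2.3. Protocols with $m$ Sampling Rates

Our main lower bound covers more than mixtures. An *$m$-rate protocol* fixes sizes $M_1,\dots,M_m$. At step $t$ it has candidate sets $S_{t,j}$ of these sizes, generated in any way that is independent of the stream. The sender chooses subsets $I_{t,j}\subseteq S_{t,j}$ with

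$$\sum_{j=1}^m|I_{t,j}|\max\Big\{1,\log\frac{M_j}{|I_{t,j}|}\Big\}\le B,\tag{4}$$

and an arbitrary real vector $c_t$ supported on their union. Empty subsets cost nothing. All choices may depend on the entire stream.

Condition (4) charges no more than the cost of naming the subsets and the signs. It covers every $B$-bit mixture of $m$ recipes, as well as adaptive choices of $K$ and schedules that alternate among $m$ rates.

## 3. Theoretical Analysis

The following assumption holds throughout.

**Assumption 3.1. (Bandwidth)** $8\log^2(dT)\le B\le d/64$.

**Theorem 3.2.** *For every $m\ge1$, the tower cocktail uses at most $m$ recipes and $B$ bits. Under error feedback, every stream, which may depend on earlier samples, satisfies*

$$\sum_{t=1}^T\mathbb E\|e_t\|^2\le CA_m^2\sum_{t=1}^T\mathbb E\|g_t\|_1^2.$$

*If the outputs of $N$ such senders are averaged and compressed again with error feedback, the second residual obeys the same bound, with the right side averaged over the senders.*

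The dependence on $m$ cannot be improved.

**Theorem 3.3.** *Let $1\le r<2$, $m\ge1$ and $T\ge\rho\log\rho$. There is a vector $g$ with $\|g\|_r\le1$, depending only on $d,B,m,r$, with the following property. Permute its coordinates uniformly at random and repeat the result for $T$ steps. On this stream, every $m$-rate protocol has*

$$\mathrm{Res}\ge c\,(2-r)\,A_m\,d^{1-1/r}.$$

Call a compact convex set $\mathcal K\subset\mathbb R^d$ *symmetric* if it is invariant under permutations and sign changes. Write $G(\mathcal K)=\max_{g\in\mathcal K}\|g\|_1$. For the unit $\ell_r$ ball this is $d^{1-1/r}$. A standard packing argument gives the benchmark for arbitrary protocols.

**Proposition 3.4.** *If $\mathcal K$ is symmetric and $T\ge\rho$, every $B$-bit protocol has $\mathrm{Res}\ge c\sqrt d\,G(\mathcal K)/B$ on some stream in $\mathcal K$.*

**Corollary 3.5.** *Let $T\ge\rho\log\rho$, and compare worst-case residuals with that of the best $B$-bit protocol.*

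1. *The tower cocktail with $m=\log^*\rho$ is within an absolute constant factor on every symmetric class.*
2. *On the $\ell_r$ ball, $1\le r<2$, the best mixture of at most $m$ recipes loses a factor $\Theta_r(\log^{(m)}\rho)$.*
3. *On that ball, losing at most a fixed factor $D$ requires $\log^*\rho-O_{r,D}(1)$ sampling rates.*

**Remark I: The Euclidean Case.** The hierarchy disappears at $r=2$. The recipe $M=K=\Theta(B)$ removes at least three quarters of the sampled energy, so

$$\mathbb E\|v-\mathcal C[v]\|^2\le\Big(1-\frac{3K}{4d}\Big)\|v\|^2.$$

Its residual on the unit ball is therefore $O(d/B)$, which matches Proposition 3.4. Hence a worst-case Euclidean bound on the residual cannot favor the hybrid over quantized random sparsification by more than a constant.

**Remark II: One Vector versus a Stream.** For a single vector the index logarithm is unavoidable. Covering the $\ell_1$ ball by $2^B$ Euclidean balls requires radius $\Theta(\sqrt{\log\rho/B})$ in our range of $B$ (Schütt, 1984). In a stream, the optimal residual $\sqrt d/B$ contains no logarithm.

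We now turn to minimizing $f=\frac1N\sum_if_i$.

**Assumption 3.6. (Objective)** Each $f_i$ is $L$-smooth and $f(x_0)-\inf f\le F$. Stochastic gradients are unbiased and use fresh, independent data samples. Their noise has second moment at most $\sigma^2$ in $\ell_2$ and $\sigma_1^2$ in $\ell_1$. For all $x$, the mean square of $\nabla f_i(x)-\nabla f(x)$ over $i$ is at most $\varsigma^2$ in $\ell_2$ and $\varsigma_1^2$ in $\ell_1$.

The $\ell_1$ parameters impose no extra restriction, since one can take $\sigma_1=\sqrt d\,\sigma$ and $\varsigma_1=\sqrt d\,\varsigma$.

**Theorem 3.7.** *Under Assumption 3.6, put $V=\sigma+\varsigma+A_m(\sigma_1+\varsigma_1)$. With the tower cocktail and a suitable $\gamma\le1/L$, iteration (1) satisfies*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\le C\left(\sigma\sqrt{\frac{LF}{NT}}+\Big(\frac{LFV}{T}\Big)^{2/3}+\frac{LF\rho\Lambda_m}{T}\right).$$

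**Theorem 3.8.** *Let $N$ be even, let the workers share their coordinate samples, and fix $L,F,\varsigma_1>0$ and $0<\gamma\le1/L$. Take any mixture of $m$ recipes obeying (4), allowing any deterministic quantizer that acts on magnitudes and rounds toward zero. There is an objective satisfying Assumption 3.6, with no noise and $\varsigma\le A_m\varsigma_1$, on which (1) has*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\ge c\min\left\{\Big(\frac{LFA_m\varsigma_1}{T}\Big)^{2/3},\ \frac{\varsigma_1^2}{d},\ LF\right\}.$$

**Remark III: Tightness and Previous Bounds.** Once $T$ is large enough that the first entry attains the minimum, Theorems 3.7 and 3.8 agree on this class of objectives. The best rate with $m$ recipes is then

$$\Theta\left(\Big(\frac{LF\varsigma_1\sqrt d\,\log^{(m)}(d/B)}{BT}\Big)^{2/3}\right).$$

The analysis of Wang et al. has $(\sigma+\varsigma)(1-\omega)^{-2}$ in place of $V$, where their Lemma 3.6 gives $1-\omega\le1/\rho$. With $m=\log^*\rho$, we can always take $V=O(\rho(\sigma+\varsigma))$. It is smaller when noise and heterogeneity concentrate on few coordinates.

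## 4. Related Work

**Error feedback.** Contraction-based analyses include Stich et al. (2018) and, for two passes, Tang et al. (2019). Berg Thomsen et al. (2026) give tight analyses within the contractive model. Sahu et al. (2021) propose the total squared residual as a design objective and optimize a surrogate that ignores feedback. Richtárik et al. (2023) show a benefit of top-$K$ under feature sparsity. Other algorithms avoid the $T^{-2/3}$ term altogether (Huang et al., 2022), so Theorem 3.8 is specific to iteration (1).

**Bit-optimal compression.** Albasyoni et al. (2020) and Zhu et al. (2023) study the bits needed to compress one vector in the Euclidean ball. Mayekar and Tyagi (2020) study quantizers for convex optimization in $\ell_p$ geometries. An optimal Euclidean contraction factor guarantees residual $O(d/B)$ on the $\ell_1$ ball, and top-$K$ has residual $\Theta(\sqrt d\log\rho/B)$ by the case $m=1$ above. We know of no earlier compressor shown to attain $\sqrt d/B$.

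**Combined methods.** Sampling before top-$K$ to save index bits is the idea of Wang et al. (2023), whose Appendix A.4 discusses heuristically how to choose one rate. Related hybrids appear in Basu et al. (2019) and Barnes et al. (2020). Variable-length coding of quantization levels follows Alistarh et al. (2017).

**Related techniques.** Top-$K$ on $\ell_1$-bounded streams resembles the cup game of Dietz and Sleator (1987). Iterated logarithms also govern the trade-off between rounds and bits in sparse set disjointness (Sağlam & Tardos, 2013). Proposition 3.4 is in the spirit of data-rate bounds in control (Nair & Evans, 2004). Opposite linear terms on different workers are a familiar device in lower bounds for local SGD (Woodworth et al., 2020).

## 5. Conclusion

Shared sampling can remove the entire index overhead of top-$K$ from the worst-case residual. On $\ell_r$ balls with $r<2$, doing so takes about $\log^*(d/B)$ sampling rates, and each rate removes one level of logarithm. Beyond that point, no $B$-bit protocol gains more than a constant factor on a symmetric class. Whether a second rate helps at practical compression ratios remains an experimental question.

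## A. Theoretical Analysis

For a scalar random sequence $Z$, write $[Z]=(\sum_t\mathbb EZ_t^2)^{1/2}$. Let $Q_n(v)$ be the sum of the $n$ largest magnitudes of $v$, and put

$$X_\tau(v)=\sum_i(|v_i|-\tau)_+.$$

For every $\tau\ge0$,

$$Q_n(v)\le n\tau+X_\tau(v),\tag{5}$$

with equality when $\tau$ is the $n$-th largest magnitude.

### A.1. Proof of Theorem 3.2

**Message length.** Assumption 3.1 and $\beta_1\ge6$ give $K_j\ge1$, and hence $K_j\ge B\beta_1/(96\beta_j^2)$. For $j<m$ we have $\log(M_j/K_j)\le9\beta_j+1$. For $j=m$ we have $\log(d/K_m)\le\log(16\rho\beta_m^2)\le3\beta_m$. By (2), the recipes cost at most

$$11\sum_jK_j\beta_j\le\frac{11B}{48}\sum_j\frac{\beta_1}{\beta_j}\le\frac B2.$$

The $m\le\log d$ exponents take at most $2\log^2(dT)\le B/2$ further bits.

**From quantiles to the residual.** Set $n_0=d$, $n_j=\lceil K_jd/(2M_j)\rceil$ and $\mu_j(v)=Q_{n_j}(v)/n_j$. Let $e=v-\mathcal C[v]$.

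A coordinate whose rank in $v$ exceeds $n_j$ has $|e_i|\le\mu_j(v)$. The last recipe also leaves every coordinate at most the mean of the top $K_m$ magnitudes, which is at most $\mu_m(v)$.

Assign each coordinate to the first $j$ for which its rank exceeds $n_j$, or to $m$ if there is none. At most $n_{j-1}$ coordinates are assigned to $j$, so

$$\|e\|^2\le\sum_{j=1}^mn_{j-1}\,\mu_j(v)^2.\tag{6}$$

**First pass.** Let $\Gamma^2=\sum_t\mathbb E\|g_t\|_1^2$, which we may assume finite. Lemma A.1 with $b=0$ gives

$$[\mu_j(v)]\le64\,\Gamma/K_j.\tag{7}$$

**Second pass.** Now let $\Gamma^2$ be averaged over the senders. Put $K_*=\sum_jK_j$ and fix $j$. The server's input is $\bar g_t=\frac1N\sum_i\mathcal C[v_t^{(i)}]$. Define

$$b_t=\frac1N\sum_iQ_{n_j}(e_t^{(i)}),\qquad G_t=\frac1N\sum_i\Big(\|g_t^{(i)}\|_1+K_*\,\mu_j(v_t^{(i)})\Big).$$

Lemma A.2 and the inequality $Q_n(v_t)\le Q_n(e_{t-1})+\|g_t\|_1$ show that

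$$\|\bar g_t\|_1\le G_t+b_{t-1}-b_t.$$

By (7), $[G]\le65K_*\Gamma/K_j$ and $[b]\le64n_j\Gamma/K_j$. The server's samples are fresh, so Lemma A.1 applies to its vectors $v'_t$ and gives

$$[\mu_j(v')]\le CK_*\Gamma/K_j^2.$$

This bound also dominates (7).

**Summing the levels.** By (6), either pass has total expected squared residual at most

$$C\,\Gamma^2\sum_jn_{j-1}K_*^2/K_j^4.$$

From (3), $K_*\le B/(24\beta_1)$ and $n_{j-1}\le d\beta_j^{-9}+B$ for $j\ge2$. Therefore

$$\sum_j\frac{n_{j-1}K_*^2}{K_j^4}\le\frac{Cd}{B^2}\Big(\beta_1^2+\sum_{j\ge2}\Big(\frac1{\beta_j}+\frac{\beta_j^8}{\rho}\Big)\Big).$$

The $\beta_j$ grow at least geometrically up to $\log\rho$, and $\log^8\rho/\rho$ is bounded. The right side is thus $O(A_m^2)$. ∎

### A.2. Technical Lemmas

The first lemma shows that a recipe controls its own quantile, whatever the other recipes do. The buffer $b_t$ accounts for mass that waits at the workers and reaches the server later.

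**Lemma A.1.** *Run error feedback with a mixture containing the recipe $(M,K)$, and put $n=\lceil Kd/(2M)\rceil$. Suppose that*

$$\|g_t\|_1\le G_t+b_{t-1}-b_t,$$

*where $G_t,b_t\ge0$ are square integrable and $b_0=0$. Suppose also that $g_t,G_t,b_t$ are determined before this mixture draws its samples at step $t$. Then*

$$\frac{[Q_n(v)]}{n}\le\frac{64[G]}K+\frac{4[b]}n.$$

*Proof.* Use the potential

$$H(v,b)=\int_0^\infty\big(X_\tau(v)+b-n\tau\big)_+\,d\tau.$$

Let $\theta_t\ge0$ be the unique solution of $X_\theta(v_t)+b_t=n\theta$. By (5), $Q_n(v_t)\le2n\theta_t$. Also $n\theta_t\le\|v_t\|_1+b_t\le\sum_{s\le t}G_s$, so $[\theta]$ is finite.

*Arrival.* For every $\tau$,

$$X_\tau(v_t)+b_t\le X_\tau(e_{t-1})+b_{t-1}+G_t.$$

The integrand of $H(v_t,b_t)$ vanishes beyond $\theta_t$. Hence

$$H(v_t,b_t)\le H(e_{t-1},b_{t-1})+\theta_tG_t.\tag{8}$$

*Compression.* Condition on everything preceding the samples and omit $t$. Compression increases no magnitude, so it never increases the integrand. On the set $I$ selected by our recipe, $|e_i|\le\min\{|v_i|,h\}$. Thus

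$$X_\tau(v)-X_\tau(e)\ge\sum_{i\in I}\big(|v_i|-\max\{\tau,h\}\big)_+\ge\frac12\sum_{i\in I}(|v_i|-\tau)_+.\tag{9}$$

The last step is immediate if $h\le\tau$. Otherwise it follows from $Kh\le\frac12\sum_{i\in I}|v_i|$. If all selected entries vanish, the bound is trivial.

Let $P$ contain the top $n$ coordinates of $v$, and put $p=M/d$. Given that $i\in P$ is sampled, the expected number of sampled coordinates ranked ahead of it is at most $(n-1)p\le K/2$. Markov's inequality gives $\Pr(i\in I)\ge p/2$.

Suppose now that $b\le n\theta/2$, so that $X_\theta(v)\ge n\theta/2$. Then

$$\sum_{i\in P}(|v_i|-\theta/2)_+\ge n\theta/2.$$

Indeed, if at least $n$ magnitudes exceed $\theta$, each summand is at least $\theta/2$. Otherwise $P$ contains all magnitudes exceeding $\theta$, and the sum is at least $X_\theta(v)$. We may therefore fix weights $0\le w_i\le(|v_i|-\theta/2)_+$, supported on $P$, with total $n\theta/2$.

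For $\tau\le\theta/2$, the integrand of $H(v,b)$ is at least $n\theta/2$. By (9), it drops by at least $\frac12\sum_{i\in I}w_i$. The positive part does not limit this drop, because the amount is at most $n\theta/4$. Its expectation is at least $pn\theta/8\ge K\theta/16$. Integrating over $\tau\le\theta/2$ gives

$$H(v,b)-\mathbb EH(e,b)\ge\frac{K\theta^2}{32}\,\mathbf 1\{b\le n\theta/2\}.\tag{10}$$

*Summation.* Telescope (8) and (10), using $H\ge0$ and $H(0,0)=0$. On steps excluded by the indicator, $\theta_t<2b_t/n$. Cauchy–Schwarz yields

$$[\theta]^2\le\frac{32}K[\theta][G]+\frac{4[b]^2}{n^2}.$$

Hence $[\theta]\le32[G]/K+2[b]/n$, which proves the lemma. ∎

**Lemma A.2.** *If a mixture selects at most $K_*$ coordinates and $e=v-\mathcal C[v]$, then*

$$\|\mathcal C[v]\|_1\le Q_n(v)-Q_n(e)+K_*Q_n(v)/n.$$

*Proof.* Let $\tau\le Q_n(v)/n$ be the $n$-th largest magnitude of $v$. Each selected coordinate satisfies

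$$|\mathcal C[v]_i|=|v_i|-|e_i|\le(|v_i|-\tau)_+-(|e_i|-\tau)_++\tau.$$

Sum over these coordinates. By (5) and its equality case, $X_\tau(v)-X_\tau(e)\le Q_n(v)-Q_n(e)$. ∎

The last lemma gives at most $m+1$ sparsity levels, one of which is poorly served by any choice of $m$ rates.

**Lemma A.3.** *Let $1\le r<2$, $a=3/2-1/r$ and $\kappa=4/(1-a)$. There are $J\in\{0,m\}$ and integers $d_j,W_j$ for $0\le j\le J$, depending only on $d,B,m,r$, such that*

$$64B\le d_j\le d,\qquad2\le W_j\le\rho\log\rho,\qquad d_j^{\,a-1}W_j\ge\frac{2^jd^a\Lambda_m}{96\kappa B}.\tag{11}$$

*For every $m$-rate protocol with $M_1\le\dots\le M_m$, there are $j\le J$ and $D\ge0$ such that at most $D$ coordinates per step are selected from the sets numbered $j+1,\dots,m$, and*

$$W_j\Big(D+\frac{d_j}d\sum_{i\le j}M_i\Big)\le\frac{d_j}8.\tag{12}$$

*Proof.* Note that $\kappa\ge8$. Set $z_1=\Lambda_m/(2\kappa)$ and $z_{i+1}=2^{\kappa z_i}$. Define

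$$d_0=d,\qquad R_0=B/\max\{1,z_1\}.$$

If $z_1\le1$, take $J=0$. Otherwise take $J=m$ and, for $j\ge1$, define

$$d_j=\lceil d/z_{j+1}\rceil,\qquad R_j=\frac{3B}{2^jz_1z_{j+1}^a}.$$

In both cases put $W_j=\lfloor d_j/(8R_j)\rfloor$.

*Verification of (11).* When $J=m$, we have $\Lambda_k>2^{2\kappa}\ge4\kappa^2$ for all $k<m$. If $z_i\le\Lambda_{m+1-i}/(2\kappa)$ and $i\le m$, then

$$z_{i+1}\le\sqrt{\Lambda_{m-i}}\le\Lambda_{m-i}/(2\kappa).$$

By induction $z_{m+1}\le\sqrt\rho$, and so $d_j\ge B\sqrt\rho\ge64B$. In this case also $z_{i+1}\ge z_i+1$ and $z_j\ge j$, which give

$$2^jz_1\cdot2^{z_j+1}\le2^{4z_j}=z_{j+1}^{1-a}\qquad(j\ge1).\tag{13}$$

In both cases $R_j\le3B$ and $d_j\ge64B$. Hence $W_j\ge2$ and $W_j\ge d_j/(16R_j)$. Substituting $R_j$ proves the last inequality of (11). The upper bound on $W_j$ is immediate for $j=0$. For $j\ge1$ it follows from $d_j\le2d/z_{j+1}$ and (13).

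*Verification of (12).* By (4), every selected subset has at most $B$ elements. Each coordinate selected from set $i$ therefore costs at least $\lambda_i=\max\{1,\log(M_i/B)\}$ bits.

Let $j$ be the first index in $\{0,\dots,m-1\}$ with $\lambda_{j+1}\ge z_{j+1}$, and put $D=B/\lambda_{j+1}$. If there is none, put $j=m$ and $D=0$.

If $j=0$, as is always the case when $z_1\le1$, then $D\le R_0$. If $j\ge1$, then $M_i<B2^{z_i}$ for $i\le j$, so $\sum_{i\le j}M_i\le B2^{z_j+1}$. By (13),

$$D+\frac{d_j}d\sum_{i\le j}M_i\le\frac{3B\,2^{z_j+1}}{z_{j+1}}\le R_j.$$

Since $W_jR_j\le d_j/8$, this proves (12). ∎

### A.3. Proof of Theorem 3.3

With the levels of Lemma A.3, define

$$g=\sum_{j=0}^J2^{-j-1}d_j^{-1/r}\,\mathbf 1_{\{1,\dots,d_j\}}.$$

The triangle inequality gives $\|g\|_r\le1$.

Fix a protocol and its index $j$ from the lemma. The permutation maps the first $d_j$ coordinates to a uniform set $U$, independent of the candidate sets. By (12), a window of $W_j$ steps selects at most $d_j/8$ coordinates of $U$ in expectation.

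During the window, the residual of an unselected coordinate of $U$ is an arithmetic progression with difference at least $2^{-j-1}d_j^{-1/r}$. Whatever its starting value, its mean square is at least

$$4^{-j-1}d_j^{-2/r}\,(W_j^2-1)/12.$$

Since $T\ge W_j$, disjoint complete windows cover at least half the steps. Using $W_j\ge2$ and (11),

$$\mathrm{Res}\ge c\,2^{-j}d_j^{\,1/2-1/r}W_j\ge\frac{c\,d^a\Lambda_m}{96\kappa B}.$$

Finally, $d^a=\sqrt d\,d^{1-1/r}$ and $1/\kappa\ge(2-r)/16$. ∎

### A.4. Proofs of Proposition 3.4 and Corollary 3.5

**Proposition 3.4.** Write $G=G(\mathcal K)$ and assume $G>0$. Averaging a nonnegative maximizer over permutations shows that $\mathcal K$ contains $(G/d)\xi$ for every $\xi\in\{\pm1\}^d$.

Divide time into windows of $W=\lfloor\rho/4\rfloor$ steps. In each, repeat $(G/d)\xi$ for a fresh uniform $\xi$. Condition on the protocol's randomness and on all earlier windows. At the $k$-th step of the window,

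$$e_t=(kG/d)(\xi-y),$$

where $y$ takes at most $2^{kB}\le2^{d/4}$ values.

For a fixed $y$, Hoeffding's inequality bounds the probability that $\xi$ and $\operatorname{sign}y$ differ in at most $d/8$ places by $e^{-9d/32}$. Since $2^{d/4}e^{-9d/32}\le1/2$, we get $\mathbb E\|e_t\|^2\ge k^2G^2/(16d)$. Averaging over time gives $\mathrm{Res}^2\ge cW^2G^2/d$, and some fixed stream attains this average. ∎

**Corollary 3.5.** We first check that exponents fit in one word. Let $h_0$ be the largest power of two not exceeding $G/d$. The sender rounds its running sums to $h_0\mathbb Z^d$ before compressing. This adds at most $G$ to each $\|g_t\|_1$ and changes the residual by at most $G/\sqrt d\le A_mG$.

All vectors now stay on this grid. A scale $h<h_0$ transmits the selected entries exactly, so it can be replaced by $h_0$ without changing the output. Every scale is at most $2TG$. Only $O(\log(dT))$ different exponents therefore occur.

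Theorem 3.2 now gives a $B$-bit protocol with residual $O(A_mG)$. Together with Proposition 3.4, this proves part 1 and shows that the optimum is $\Theta(\sqrt d\,G/B)$. Part 2 follows from Theorem 3.3. For part 3, that theorem forces $\Lambda_m=O_{r,D}(1)$, and $\log^*\rho\le m+\log^*\Lambda_m$. ∎

### A.5. Proof of Theorem 3.7

As in Wang et al., use the virtual iterate $y_t=x_t+\frac1N\sum_i\delta_t^{(i)}+e_t$. By (1),

$$y_{t+1}=y_t-\frac\gamma N\sum_i\hat g_t^{(i)}.$$

Put $\Phi_t=\|e_t\|^2+\frac1N\sum_i\|\delta_t^{(i)}\|^2$. Then $\|x_t-y_t\|^2\le2\Phi_t$, and the mean squared distance from the local models to $y_t$ is at most $\Phi_t$. Define

$$\mathcal P=\sum_{t<T}\mathbb E\Phi_t,\qquad\mathcal G=\sum_{t<T}\mathbb E\|\nabla f(y_t)\|^2.$$

For $\gamma\le1/L$, smoothness and independence of the noise give

$$\mathbb Ef(y_{t+1})\le\mathbb Ef(y_t)-\frac\gamma2\mathbb E\|\nabla f(y_t)\|^2+\frac{\gamma L^2}2\mathbb E\Phi_t+\frac{\gamma^2L\sigma^2}{2N}.$$

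Summing over $t$,

$$\mathcal G\le2F/\gamma+L^2\mathcal P+\gamma L\sigma^2T/N.\tag{14}$$

Each $\delta_{t+1}^{(i)}$ is a worker residual minus $\gamma\hat g_t^{(i)}$. The two parts of Theorem 3.2 therefore imply

$$\mathcal P\le\frac{C\gamma^2}N\sum_{t<T}\sum_i\mathbb E\big(A_m^2\|\hat g_t^{(i)}\|_1^2+\|\hat g_t^{(i)}\|^2\big).$$

Write $\hat g_t^{(i)}$ as its noise plus

$$\big(\nabla f_i(x_t+\delta_t^{(i)})-\nabla f_i(y_t)\big)+\big(\nabla f_i(y_t)-\nabla f(y_t)\big)+\nabla f(y_t).$$

Apply $\|\cdot\|_1\le\sqrt d\,\|\cdot\|$ to the first and third terms. Since $A_m\sqrt d=\rho\Lambda_m\ge1$,

$$\mathcal P\le C\gamma^2\big(TV^2+\rho^2\Lambda_m^2(L^2\mathcal P+\mathcal G)\big).$$

For $\gamma\le c/(L\rho\Lambda_m)$ with $c$ small enough, this yields $L^2\mathcal P\le C\gamma^2L^2TV^2+\mathcal G/2$. Combining it with (14),

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\le\frac{2\mathcal G+4L^2\mathcal P}T\le C\Big(\frac F{\gamma T}+\frac{\gamma L\sigma^2}N+\gamma^2L^2V^2\Big).$$

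The theorem follows by choosing

$$\gamma=\min\Big\{\frac c{L\rho\Lambda_m},\ \sqrt{\frac{NF}{L\sigma^2T}},\ \Big(\frac F{L^2V^2T}\Big)^{1/3}\Big\}.\qquad∎$$

### A.6. Proof of Theorem 3.8

Take $x_0=0$. Apply Lemma A.3 with $r=1$, and let $j$ be the index it assigns to the mixture. Put

$$W=W_j,\qquad k=d_j-1,\qquad U=\{1,\dots,k\},\qquad s=\varsigma_1/\sqrt k.$$

By (11), $Ws\ge A_m\varsigma_1/768$. Also $\varsigma_1/\sqrt d\le s\le\varsigma_1/\sqrt B\le A_m\varsigma_1$. Define

$$\varepsilon=\min\Big\{\Big(\frac{LFWs}{32T}\Big)^{1/3},\ \frac s{16},\ \frac{\sqrt{LF}}2\Big\},\qquad\eta=\frac{4\varepsilon}L.$$

It suffices to show that, with probability at least $1/2$, we have $\|\nabla f(x_t)\|\ge\varepsilon/2$ for all $t<T$.

Let $u$ denote the last coordinate of $x$, and let $z=k^{-1/2}\sum_{i\in U}x_i$. Because rounding is toward zero, neither pass can send more total absolute mass in a coordinate than it has received.

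**Small learning rate: $\gamma Ws<8\eta$.** Give every worker the function $F\sin(\varepsilon u/F)$. It is $L$-smooth and has initial gap $F$. The global model satisfies $|u|\le\gamma\varepsilon T$, so

$$\frac{\varepsilon|u|}F\le\frac{32\varepsilon^3T}{LFWs}\le1.$$

Its gradient therefore has norm at least $\varepsilon\cos1\ge\varepsilon/2$.

**Large learning rate: $\gamma Ws\ge8\eta$.** Let $\chi(\tau)=\cos^2\tau$ for $|\tau|\le\pi/2$, and $\chi(\tau)=0$ otherwise. Set

$$f(x)=\varepsilon\eta\sin(u/\eta)\,\chi(z/\eta).$$

Give half the workers $f+sz$ and the other half $f-sz$. The gradient of $f$ is Lipschitz with constant $3\varepsilon/\eta\le L$, and the initial gap is $\varepsilon\eta\le F$. The heterogeneity is $\varsigma_1$ in $\ell_1$ and $s$ in $\ell_2$.

Negating the coordinates in $U$ exchanges the two objectives and commutes with the shared compressor. By induction, the two groups of workers remain mirror images. Their messages cancel on $U$, so the global model is always zero there.

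Next, every window of $W$ steps is likely to leave half of $U$ unselected. The number selected is at most

$$Z=WD+\sum_t\sum_{i\le j}|S_{t,i}\cap U|,$$

where $t$ ranges over the window. By (12), $\mathbb EZ\le d_j/8$. The intersections are independent hypergeometric variables. Their exponential moments are at most those of the corresponding binomial variables (Hoeffding, 1963, Theorem 4). Thus $\mathbb E2^Z\le e^{d_j/8}$, and

$$\Pr(Z>k/2)\le2^{-d_j/4}\le2^{-16B}.$$

By Assumption 3.1 and a union bound, with probability at least $1/2$ no window of at most $W$ steps selects more than $k/2$ coordinates of $U$. We work on this event.

Since $|\partial_zf|\le\varepsilon\le s/2$, each coordinate of $\delta^{(i)}$ in $U$ receives increments of one common sign, each of magnitude at least $\gamma s/(2\sqrt k)$. Compression never reverses that sign. At time $t$, at least $k/2$ of these coordinates have gone unselected for $\min\{t,W\}$ steps. Every local model therefore has

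$$|z|\ge\min\{t,W\}\,\gamma s/4.$$

For $t\ge8\eta/(\gamma s)$ this gives $|z|\ge2\eta$, where $\nabla f$ vanishes. The total absolute mass that a worker ever receives in coordinate $u$ is consequently at most

$$\gamma\varepsilon\Big(1+\frac{8\eta}{\gamma s}\Big)\le\frac\eta4+\frac\eta2.$$

The global model thus stays in the region $z=0$, $|u|\le3\eta/4$. There $|\partial_uf|\ge\varepsilon\cos(3/4)\ge\varepsilon/2$, as required. ∎
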